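# The exact signal threshold for Byzantine-robust support recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Known guarantees for support recovery in Byzantine-robust distributed regression hold up to unspecified constants, and their tuning uses the number of corrupted machines. We ask how weak a coefficient can be recovered when only an upper bound on that number is available. A selector must make no false selection when up to $b_0$ of the $M$ machines are Byzantine, and it should find every relevant variable when $b_1$ of them actually are. For isotropic Gaussian designs in dimension $p$ and smooth, possibly heavy-tailed noise, we find the signal threshold with its exact constant. A one-round algorithm attains it without knowing $b_1$, and no protocol improves on it. When $M\ll\log p$, the system is worth exactly $M-b_0-b_1$ reliable machines. When $M\gg\log p$ and $b_0$ is a fixed fraction of $M$, the threshold decreases only like $1/\sqrt{\log(M/\log p)}$, even if every machine is honest.

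**Keywords** Byzantine robustness · Support recovery · Beta-min condition · Sharp threshold · Adaptation

## 1 Introduction

In distributed learning, some worker machines may send arbitrary messages to the master. The usual defence against these Byzantine machines is to replace the average of the local gradients by a robust summary, such as the coordinate-wise median (Yin et al. 2018). One attraction of the median is that it can be computed without knowing how many machines are corrupted. This paper asks whether variable selection can also do without that knowledge.

Consider the linear model

$$Y=X^{\mathrm T}\beta^*+\epsilon, \tag{1}$$

where $\beta^*\in\mathbb R^p$ has a support $S$ of size at most $s$. A trusted master $\mathcal H_0$ and workers $\mathcal H_1,\dots,\mathcal H_m$ each hold $n$ i.i.d. observations. We write $M=m+1$. An unknown set $\mathcal B$ of workers, fixed before the data are drawn, is Byzantine. These workers know $\beta^*$ and all the data, and they may collude.

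Tu, Liu and Mao (2023) proved the first support recovery theorem in this setting. For an isotropic design and a Byzantine fraction $\alpha$, their median-based SLARD method recovers $S$ when

$$\min_{l\in S}|\beta_l^*|\ge C\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log n}{mn}}\Big). \tag{2}$$

Their aggregator does not use $\alpha$, but the penalty level in their theorems does. The later guarantees of Wang, Zhang and Li (2026) and Wu, Liang and Shi (2026) are likewise tuned with $\alpha$ or with a trimming budget. A user who knows only that $\alpha\le\bar\alpha$ must tune for $\bar\alpha$. The guarantee then stalls at $\bar\alpha/\sqrt n$, however many machines there are and however few are corrupted.

To see whether this loss is necessary, we give the two kinds of error separate budgets. For a selector $\widehat S$, define

$$\mathrm{FP}(b_0)=\sup\mathbb P(\widehat S\not\subseteq S),\qquad \mathrm{FN}(a,b_1)=\sup\mathbb P(S\not\subseteq\widehat S).$$

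The first supremum is over all $s$-sparse $\beta^*$ and all attacks with $|\mathcal B|\le b_0$. The second is over all $s$-sparse $\beta^*$ with $\min_{l\in S}|\beta^*_l|\ge a$ and all attacks with $|\mathcal B|\le b_1$. Thus $b_0$ is the number of failures we guard against, and $b_1$ is the number that occur. A known Byzantine fraction is the case $b_0=b_1$. *What is the smallest $a$ for which both errors can vanish?*

We show that the answer is

$$a=(1+o(1))\,\frac{\mu^*}{\sqrt{nI}}.$$

Here $I$ is the Fisher information of the noise, and $\mu^*$ solves an entropy problem on the real line that involves only $(M,b_0,b_1,p,s)$. The same formula covers a bounded number of machines, a polynomially large number, and the transition at $M\asymp\log p$. One algorithm attains it for all $b_1$ at once.

Three lines of earlier work are closest to this result.

- Without corruption, the constant $\sqrt{2\log p}+\sqrt{2\log s}$ for exact recovery is well known (Genovese et al. 2012; Butucea et al. 2018; see also Ndaoud and Tsybakov 2020).
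- For a single binary hypothesis and a fixed number of sensors, Ren, Yan and Mo (2018) found the optimal error exponents under Byzantine attack. There, each corrupted sensor removes two from the count.
- For a scalar mean under Huber contamination, Luo and Gao (2026) introduced testing between two contamination levels. They showed, up to constants, that adaptive confidence intervals shrink only logarithmically. Diakonikolas et al. (2026) study the corresponding high-dimensional confidence sets.

To our knowledge, the exact threshold for Byzantine support recovery has not been determined before, even for known $\alpha$. The last two phenomena above reappear as its opposite limits.

### 1.1 Paper organization and notations

Section 2 defines $\mu^*$ and the algorithm. Section 3 states the matching bounds and evaluates $\mu^*$ in three regimes. Section 4 concludes, and the Appendix contains the proofs.

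We write $\phi_\mu$ for the $\mathcal N(\mu,1)$ density, $\Phi$ for the standard normal distribution function, and $D(\cdot\|\cdot)$ for relative entropy. For a vector $v$, let $\mathrm u(v)=v/|v|_2$, with $\mathrm u(0)$ a fixed unit vector. Scalar functions act on vectors entrywise. Limits are taken as $n\to\infty$, and the constants $c,C$ do not depend on $n$.

## 2 Proposed method

We first turn the local gradients into scores with a known null distribution. We then identify the signal size at which these scores can be forged, and build an aggregator that works above it.

### 2.1 Self-normalized local gradients

Let $\mathcal L$ be a loss function and $\psi=\mathcal L'$. The master computes an initial estimator $\widehat\beta$ from $o(n)$ of its observations, which are then set aside. Every machine works with $n'=n-o(n)$ observations.

Let $\mathbf X_j$ and $\mathbf Y_j$ be the data on $\mathcal H_j$, and let $\mathbf X_{jl}$ be the $l$-th column of $\mathbf X_j$. Define

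$$z_{jl}=\mathbf X_{jl}^{\mathrm T}\,\mathrm u\big(\psi(\mathbf Y_j-\mathbf X_j\widehat\beta+\mathbf X_{jl}\widehat\beta_l)\big). \tag{3}$$

Up to sign and normalization, this is the $l$-th coordinate of the local gradient after $\widehat\beta_l$ is set to zero.

Suppose that $X\sim\mathcal N(0,\mathbf I_p)$ and $\beta_l^*=0$. The residual in (3) is then independent of $\mathbf X_{jl}$, so $z_{jl}$ is exactly standard normal, whatever the noise and the initial estimator. This device comes from the distilled conditional randomization test of Liu et al. (2022).

### 2.2 The critical shift

Put $k_0=M-b_0$, $k_1=M-b_1$ and $k=M-b_0-b_1$, and assume $k\ge1$.

**Definition 1** Let $L_0,L_1\ge0$. A shift $\mu\ge0$ is *$(L_0,L_1)$-confusable* if there are probability densities $\rho_0,\rho_1$ on $\mathbb R$ such that

$$k_0D(\rho_0\|\phi_0)\le L_0,\qquad k_1D(\rho_1\|\phi_\mu)\le L_1,\qquad \int\min(k_0\rho_0,k_1\rho_1)\ge k. \tag{4}$$

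Let $\Theta(L_0,L_1)$ be the supremum of these shifts. The *critical shift* is

$$\mu^*=\Theta(\log p,\log s).$$

Informally, the first inequality says that the honest scores of some null coordinate will resemble a sample from $\rho_0$. The second says that those of some relevant coordinate will resemble a sample from $\rho_1$. The third says that the Byzantine machines can complete both samples to the same histogram.

### 2.3 Ramp aggregation

A *ramp* is a function $\chi(z)=\min\{1,(z-u)_+/(v-u)\}$ with $u<v$. The following lemma reduces (4) to a search over four real numbers.

**Lemma 1** *Let $L_0,L_1,\mu>0$. Then $\mu$ is not $(L_0,L_1)$-confusable if and only if some ramp $\chi$ and some $\lambda_0,\lambda_1>0$ satisfy*

$$\tau:=b_0+\frac{L_0+k_0\log\int e^{\lambda_0\chi}\phi_0}{\lambda_0}\ <\ -\frac{L_1+k_1\log\int e^{-\lambda_1\chi}\phi_\mu}{\lambda_1}. \tag{5}$$

We call $(\chi,\tau)$ a test designed for $(\mu,b_1,L_1)$. Since $b_1$ is unknown, we prepare a short list $\mathcal T$ of tests before seeing any data.

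Set $\eta_p=(\log p)^{-1/2}$ and $L_0=(1+\eta_p)\log p$. For each $L_1=i\eta_p\log p$ with integer $1\le i\le2+1/\eta_p$, do the following.

1. For every $0\le b_1<M-b_0$, round $\Theta(L_0,L_1)$ strictly upward to an integer power of $1+\eta_p$.
2. For each distinct value $\mu$ obtained, take the largest $b_1$ that produced it, and add one test designed for $(\mu,b_1,L_1)$.

**Algorithm 1** Ramp selector

> **Input:** the local data, the budget $b_0$, the loss $\mathcal L$, and an error bound $r_n$ for $\widehat\beta$.
>
> 1. The master computes and broadcasts $\widehat\beta$.
> 2. Machine $j=0,\dots,m$ reports $(\widetilde z_{jl})_{l\le p}$. This vector is given by (3) if $j\notin\mathcal B$, and is arbitrary otherwise.
> 3. The master selects $l$ if $|\widehat\beta_l|>r_n$, or if $\sum_{j=0}^m\chi(\sigma\widetilde z_{jl})\ge\tau$ for some $(\chi,\tau)\in\mathcal T$ and some $\sigma\in\{-1,1\}$.
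>
> **Output:** the set $\widehat S$ of selected coordinates.

Each worker sends a single vector of length $p$.

**Remark 1** A ramp is a rescaled, clipped Gaussian log-likelihood ratio, the statistic of Huber's (1965) robust test. Entropy constraints have been combined with contamination in other testing problems (Gül and Zoubir 2017; Barni and Tondi 2018). The point here is that this problem, with radii $\log p$ and $\log s$, exactly governs variable selection under every protocol.

## 3 Theoretical properties

We use the following assumptions. The noise distribution and the loss do not depend on $n$.

**Assumption A** *$X\sim\mathcal N(0,\mathbf I_p)$, and $\epsilon$ is independent of $X$.*

**Assumption B** *The noise has a positive density $f$. Its score $\psi_f=-f'/f$ has bounded, continuous first and second derivatives. We write $I=\mathbb E\psi_f(\epsilon)^2$.*

**Assumption C** *The function $\psi=\mathcal L'$ has bounded, continuous first and second derivatives, $\psi(\epsilon)$ is sub-Gaussian, and $\mathbb E\psi'(\epsilon)>0$. We write $I_\psi=\{\mathbb E\psi'(\epsilon)\}^2/\mathbb E\psi(\epsilon)^2$.*

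**Assumption D** *$r_n\to0$, and $\mathbb P(|\widehat\beta-\beta^*|_2>r_n)\to0$ uniformly over $s$-sparse $\beta^*$.*

**Assumption S** *For a fixed $\gamma\in(0,1)$, we have $n^\gamma\le p\le n^{1/\gamma}$, $m\le n^{1/\gamma}$ and $1\le s\le p/2$.*

Assumption A is the usual benchmark for exact constants in variable selection. Assumption B covers the normal, normal mixture and Cauchy noises simulated by Tu et al. (2023).

Under Assumption B, we have $f(x-t)\ge f(x)e^{t\psi_f(x)-Ct^2}$. Integrating over $x$ shows that $\psi_f(\epsilon)$ is sub-Gaussian, and integrating over $t$ shows that $f$ and $f'$ are bounded. Integration by parts gives $\mathbb E\psi_f'(\epsilon)=I$. Hence the loss $\mathcal L=-\log f$ satisfies Assumption C with $I_\psi=I$.

Assumption D can be met whenever Assumptions A and B hold and $s\log p=o(n)$. For a Gaussian design and a positive noise density with $f$ and $f'$ bounded, $\ell_1$-penalized median regression on $n_0\gg s\log p$ observations has error $O_{\mathbb P}(\sqrt{s\log p/n_0})$ (Belloni and Chernozhukov 2011). One may take $n_0=\lceil\sqrt{ns\log p}\,\rceil$ and $r_n=(s\log p/n_0)^{1/4}$.

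### 3.1 The exact threshold

**Theorem 1** *Suppose Assumptions A, C, D and S hold, and let $0\le b_0\le m$. Algorithm 1 satisfies $\mathrm{FP}(b_0)\to0$. Moreover, for every fixed $\varepsilon>0$,*

$$\max_{0\le b_1<M-b_0}\mathrm{FN}\Big((1+\varepsilon)\frac{\mu^*}{\sqrt{nI_\psi}},\,b_1\Big)\to0,$$

*where $\mu^*$ is evaluated at $(b_0,b_1)$.*

The algorithm therefore adapts to the number of failures that actually occur. It needs only $s\log p=o(n)$ and allows $m$ to exceed $n$. For smooth losses, Tu et al. (2023) assume $\max(ms,s^3)\log n=o(n)$, although they treat more general designs.

The next theorem applies to all protocols. They may be randomized, use any number of rounds, transmit the raw data, and know $f$, $s$, $b_0$ and $b_1$.

**Theorem 2** *Suppose Assumptions A, B and S hold, $m\log^3n=o(n)$, and $b_0+b_1\le(1-\gamma)M$. There is $c_\gamma>0$, depending only on $\gamma$, such that for every fixed $\varepsilon\in(0,1)$ and every sequence of protocols,*

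$$\liminf_{n\to\infty}\Big\{\mathrm{FP}(b_0)+\mathrm{FN}\Big((1-\varepsilon)\frac{\mu^*}{\sqrt{nI}},\,b_1\Big)\Big\}\ge c_\gamma.$$

With $\mathcal L=-\log f$, the two theorems match. Under the conditions of Theorem 2 and $s\log p=o(n)$, the exact beta-min threshold is thus $\mu^*/\sqrt{nI}$.

### 3.2 Explicit forms of the threshold

We begin with few machines.

**Corollary 1** *If $M=o(\log p)$, then*

$$\mu^*\sim\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{M-b_0-b_1}}.$$

This is the classical threshold for $(M-b_0-b_1)n$ clean observations. Each failure we guard against costs one machine, and each failure that occurs costs one more. Condition (2) cannot show this effect, because its first term is negligible in this regime.

**Remark 2** The median has a worse tail exponent. Fix an odd $M$, and let $b_0=b_1=b$. The adversary can push the median above $x$ as soon as $(M+1)/2-b$ honest scores exceed $x$. For standard normal scores and $x\to\infty$, this has probability $\exp\{-(1+o(1))((M+1)/2-b)x^2/2\}$. The count in this exponent is about half of the optimal count $M-2b$.

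Next we take many machines and a known Byzantine fraction.

**Corollary 2** *If $b_0=b_1=\alpha M$ with $\alpha<1/2$, then*

$$\mu^*\ge\max\Big\{2\Phi^{-1}\Big(\frac1{2(1-\alpha)}\Big),\ \sqrt{\frac{2\log p}{M}}\Big\}.$$

*If also $M/\log p\to\infty$ and $\alpha\to\alpha_0\in(0,1/2)$, then $\mu^*\to2\Phi^{-1}\big(1/(2-2\alpha_0)\big)$.*

Hence the order of (2) is optimal when $\alpha$ is known. It cannot be attained when only an upper bound is known.

**Corollary 3** *If $b_0/M\to\bar\alpha\in(0,1)$ and $b_1+\log p=o(M)$, then*

$$\mu^*\sim\frac{\log\{1/(1-\bar\alpha)\}}{\sqrt{2\log\{M/(b_1+\log p)\}}}.$$

For example, suppose we guard against any Byzantine minority, but all machines are honest. The threshold is then

$$\frac{\log2}{\sqrt{2nI\log(M/\log p)}}.$$

This is of smaller order than the $n^{-1/2}$ obtained by tuning (2) for the worst case. It is far larger than the rate $\sqrt{\log p/(Mn)}$ for machines that are known to be honest.

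**Remark 3** This loss does not come from demanding control of false selections in the presence of weak coefficients. The formula in Corollary 3 does not involve $s$, and for $s=1$ the proof of Theorem 2 uses $\mathrm{FP}$ only at $\beta^*=0$. The lower bound therefore holds for every selector that merely returns the empty set, with probability tending to one, when $\beta^*=0$ and $|\mathcal B|\le b_0$.

## 4 Concluding remarks

We have found the exact signal strength needed for support recovery with Byzantine machines, whether their number is known or only bounded. If one guards against a fixed fraction of failures, the linear gain from adding machines ends at $M\asymp\log p$.

The results are asymptotic, and they concern isotropic Gaussian designs and smooth noise densities. Correlated designs remain open. Our lower bound also uses an adversary that sees the honest data, and it would be interesting to find the threshold against one that does not.

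## Appendix

### A Properties of the critical shift

The third condition in (4) is equivalent to $\int(k_1\rho_1-k_0\rho_0)_+\le b_0$, and also to $\int(k_0\rho_0-k_1\rho_1)_+\le b_1$. It is further equivalent to the existence of probability densities $\pi_*,\pi_0,\pi_1$ with

$$k_0\rho_0=k\pi_*+b_1\pi_0,\qquad k_1\rho_1=k\pi_*+b_0\pi_1. \tag{6}$$

To obtain (6), take $\pi_*$ proportional to $\min(k_0\rho_0,k_1\rho_1)$.

**Lemma 2** *Let $h(b)=b\log(eM/b)\le M$, with $h(0)=0$. Then*

$$\sqrt{2L_0}+\sqrt{2L_1}\le\sqrt k\,\Theta(L_0,L_1)\le\sqrt{2L_0+2h(b_1)}+\sqrt{2L_1+2h(b_0)}.$$

*Proof* For the lower bound, take

$$t=\sqrt{2L_0/k},\qquad\mu=t+\sqrt{2L_1/k},\qquad(\pi_*,\pi_0,\pi_1)=(\phi_t,\phi_0,\phi_\mu), \tag{7}$$

and use the convexity of relative entropy.

For the upper bound, (6) gives $\rho_0\ge k\pi_*/k_0$ and $\rho_0\ge b_1\pi_0/k_0$. Therefore

$$L_0\ge kD(\pi_*\|\phi_0)-k\log\frac{k_0}{k}-b_1\log\frac{k_0}{b_1}\ge kD(\pi_*\|\phi_0)-h(b_1).$$

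Likewise $L_1\ge kD(\pi_*\|\phi_\mu)-h(b_0)$. If $\pi_*$ has mean $t$, then $D(\pi_*\|\phi_x)\ge(t-x)^2/2$ for every $x$. The bound follows from $\mu\le|t|+|\mu-t|$. ∎

**Lemma 3** *Let $\mu$ be $(L_0,L_1)$-confusable, and let $0<r<1$.*

*(a) The shift $r\mu$ is $(r^2L_0,r^2L_1)$-confusable. In particular, the confusable shifts form an interval.*

*(b) The shift $r\mu$ is $(L_0+L_1/(1-r^2),\,0)$-confusable.*

*Consequently, for $0\le L'\le L$, $0<\eta\le1/4$ and a universal constant $C$,*

$$\Theta\big((1+\eta)L,\ L'+\eta L\big)\le(1+C\eta^{1/4})\,\Theta\big((1-\eta)L,\ (L'-\eta L)_+\big). \tag{8}$$

*Proof* Let $O_r\rho$ be the law of $rU+\sqrt{1-r^2}\,N$, where $U\sim\rho$ and $N\sim\phi_0$ are independent. The Gaussian logarithmic Sobolev inequality (Gross 1975) gives

$$D(O_r\rho\|\phi_{r\mu})\le r^2D(\rho\|\phi_\mu).$$

Applying $O_r$ to the three densities in (6) proves (a).

For (b), let $G$ be the monotone map that carries $\rho_1$ to $\phi_\mu$. Talagrand's (1996) inequality states that $\int(G(x)-x)^2\rho_1(x)\,dx\le2D(\rho_1\|\phi_\mu)$. Push $\pi_*$ and $\pi_1$ forward by $G$, and leave $\pi_0$ unchanged. Then $\rho_1$ becomes $\phi_\mu$, and $\rho_0$ becomes some $\widetilde\rho_0$. Since $k\pi_*\le k_1\rho_1$, there is a coupling of $U\sim\rho_0$ and $\widetilde U\sim\widetilde\rho_0$ with $k_0\mathbb E(U-\widetilde U)^2\le2L_1$.

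Compare the pair $(U,r\widetilde U+\sqrt{1-r^2}N)$ with $(N',rN'+\sqrt{1-r^2}N)$, where $N'\sim\phi_0$. The chain rule and convexity of relative entropy give the standard log-Harnack bound

$$D(O_r\widetilde\rho_0\|\phi_0)\le D(\rho_0\|\phi_0)+\frac{r^2}{2(1-r^2)}\mathbb E(U-\widetilde U)^2.$$

Applying $O_r$ to the three new densities proves (b).

To prove (8) when $L'\ge\sqrt\eta L$, apply (a) with $r^2=(1-\sqrt\eta)/(1+\sqrt\eta)$. Otherwise $L'+\eta L\le2\sqrt\eta L$. In that case, (b) with $r^2=1-\eta^{1/4}$ gives confusability at $((1+3\eta^{1/4})L,0)$. Then apply (a) with $r^2=(1-\eta)/(1+3\eta^{1/4})$. ∎

**Proof of Lemma 1** Let $\mathcal A_0$ and $\mathcal A_1$ be the two entropy balls in (4). For measurable $\chi:\mathbb R\to[0,1]$, the Gibbs variational formula and Lagrange duality give

$$k_0\max_{\mathcal A_0}\int\chi\rho_0=\inf_{\lambda>0}\frac{L_0+k_0\log\int e^{\lambda\chi}\phi_0}{\lambda}.$$

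Slater's condition holds because $L_0>0$. The same formula holds for $-\chi$ on $\mathcal A_1$. Thus (5) holds for some $\lambda_0,\lambda_1$ exactly when

$$\int\chi\,(k_1\rho_1-k_0\rho_0)>b_0\quad\text{uniformly on }\mathcal A_0\times\mathcal A_1. \tag{9}$$

If (9) holds, then $\mu$ is not confusable.

Conversely, suppose $\mu$ is not confusable. The balls are convex and weakly compact in $L^1$, and $\int(k_1\rho_1-k_0\rho_0)_+$ is weakly lower semicontinuous. Its minimum is therefore attained and exceeds $b_0$. By Sion's minimax theorem, some measurable $\chi$ satisfies (9), and hence satisfies (5) for some $\lambda_0,\lambda_1$.

It remains to replace $\chi$ by a ramp. Bound both logarithms in (5) by their tangents at the current values. For any candidate $\widetilde\chi$, the left side of (5) minus the right side is then at most

$$\text{const}+\int\big(A_0e^{\lambda_0\widetilde\chi}\phi_0+A_1e^{-\lambda_1\widetilde\chi}\phi_\mu\big),$$

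where $A_0,A_1>0$ and equality holds at $\widetilde\chi=\chi$. The pointwise minimizer is $(\mu z+\text{const})/(\lambda_0+\lambda_1)$ clipped to $[0,1]$. This is a ramp, and it satisfies (5). ∎

### B Proof of Theorem 1

Write $d_n=(\log^3n/n)^{1/2}$.

**Lemma 4** *Suppose Assumption C holds. Let $\xi\in\mathbb R^n$ have i.i.d. entries, each distributed as $\epsilon$ plus an independent $\mathcal N(0,\varrho^2)$ variable. Let $x\sim\mathcal N(0,\mathbf I_n)$ be independent of $\xi$, and put*

$$T(\theta)=x^{\mathrm T}\mathrm u(\psi(\xi+\theta x)).$$

*Then $T(0)\sim\mathcal N(0,1)$. For every $K$ there are $c,C>0$ such that the following holds for $\varrho\le c$ and large $n$. With probability at least $1-n^{-K}$, for all $|\theta|\le c$,*

$$\big|T(\theta)-T(0)-\theta\sqrt{nI_\psi}\big|\le C|\theta|\sqrt n\,\big(|\theta|+\varrho+\sqrt{\log n/n}\big). \tag{10}$$

*If $\psi=\psi_f$ and $\varrho=0$, then on the same event, for $\theta=O(\sqrt{\log n/n})$,*

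$$\sum_i\log\frac{f(\xi_i+\theta x_i)}{f(\xi_i)}=-\theta\sqrt{nI}\,T(0)-\frac{\theta^2nI}2+O(d_n). \tag{11}$$

*Proof* The law of $T(0)$ follows by conditioning on $\xi$. By Bernstein's inequality and Gaussian concentration, the following bounds hold together with probability at least $1-n^{-K}$:

- $|x|_2^2+\sum_i|x_i|^3\le Cn$ and $|T(0)|\le C\sqrt{\log n}$;
- $\sum_ix_i^2\psi'(\xi_i)$ and $\sum_i\psi(\xi_i)^2$ are within $C\sqrt{n\log n}$ of their means.

Let $v=\psi(\xi+\theta x)$, let $\dot v$ be its derivative in $\theta$, and let $\Delta=|\theta|+\varrho+\sqrt{\log n/n}$. Since $\psi$ and $\psi'$ are Lipschitz, on this event

$$x^{\mathrm T}\dot v=n\{\mathbb E\psi'(\epsilon)+O(\Delta)\},\qquad|v|_2=\sqrt n\,\{(\mathbb E\psi(\epsilon)^2)^{1/2}+O(\Delta)\}.$$

Also $|\dot v|_2=O(\sqrt n)$ and $T(\theta)=O(\sqrt n\,\Delta)$. Hence

$$T'(\theta)=\frac{x^{\mathrm T}\dot v}{|v|_2}-T(\theta)\frac{v^{\mathrm T}\dot v}{|v|_2^2}=\sqrt n\,\{\sqrt{I_\psi}+O(\Delta)\}.$$

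Integrating gives (10). By Taylor's theorem, the left side of (11) equals

$$-\theta|\psi(\xi)|_2T(0)-\frac{\theta^2}2\sum_ix_i^2\psi'(\xi_i)+O(n|\theta|^3),$$

and the same bounds give (11). ∎

We now prove the theorem. Condition on $\widehat\beta$. By Assumption D, we may suppose that $|\widehat\beta-\beta^*|_2\le r_n$. By Lemma 2, the values of $\Theta$ used to build $\mathcal T$ lie between $\sqrt{2\log p/M}$ and $C\sqrt{M+\log p}$. Thus $|\mathcal T|=O(\eta_p^{-2}\log(eM))=O(\log^2p)$.

Let $N_j$ be i.i.d. standard normal variables. For a test designed for $(\mu,b_1,L_1)$, Chernoff's bound and (5) give

$$\mathbb P\Big(b_0+\sum_{j=1}^{k_0}\chi(N_j)\ge\tau\Big)\le e^{-L_0},\qquad\mathbb P\Big(\sum_{j=1}^{k_1}\chi(N_j+\mu)<\tau\Big)\le e^{-L_1}. \tag{12}$$

*False selections.* If $\beta_l^*=0$, then $|\widehat\beta_l|\le r_n$, and the honest scores $z_{jl}$ are i.i.d. standard normal over $j$. Fix $k_0$ honest machines. The remaining machines contribute at most $b_0$ to any ramp sum. By (12), the probability of a false selection is at most

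$$2p|\mathcal T|e^{-L_0}=O\big(e^{-\sqrt{\log p}}\log^2p\big)\to0.$$

*Missed variables.* Fix $b_1$, and choose the grid value $L_1\in[\log s+\eta_p\log p,\ \log s+2\eta_p\log p]$. The list contains a test designed for $(\mu,b_1',L_1)$, where $b_1'\ge b_1$ and

$$\mu\le(1+\eta_p)\Theta(L_0,L_1)\le(1+o(1))\mu^*.$$

Here $\Theta$ and $\mu^*$ are evaluated at $(b_0,b_1)$. The last inequality follows from (8), uniformly in $b_1$.

Coordinates with $|\beta_l^*|>2r_n$ are selected through $\widehat\beta$. For any other $l\in S$, apply Lemma 4 with sample size $n'$, $\theta=\beta^*_l$ and $\varrho^2=\sum_{i\ne l}(\widehat\beta_i-\beta_i^*)^2$. Outside an event of probability $O(Msn^{-K})=o(1)$, all honest $j$ and all such $l$ satisfy

$$\operatorname{sign}(\beta_l^*)z_{jl}\ge N_{jl}+(1-o(1))(1+\varepsilon)\mu^*\ge N_{jl}+\mu,$$

where the $N_{jl}$ are i.i.d. standard normal over $j$.

Ramps are nonnegative and nondecreasing, and at least $M-b_1'$ machines are honest. By (12), the probability of missing a variable is at most $se^{-L_1}+o(1)\to0$. ∎

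### C Proof of Theorem 2

We construct two regression problems whose supports differ in one coordinate, and attacks that make their data nearly identical in law. We call them world 0 and world 1.

By passing to a subsequence, we may assume that either $M=o(\log p)$ or $M\ge c\log p$. Fix a small $\eta>0$, depending on $\varepsilon$, and put

$$L_0=(1-\eta)\log p,\qquad L_1=(\log s-\eta\log p)_+.$$

**Step 1: the scores of the disputed coordinate.** We construct a shift $\mu$, densities $\pi_*,\pi_0,\pi_1$, and independent labels $\omega_0,\dots,\omega_m\in\{*,0,1\}$. A machine labelled $*$ is honest in both worlds, and one labelled $i$ is honest only in world $i$. The Byzantine set of world $i$ is therefore $\mathcal B_i=\{j:\omega_j=1-i\}$. Define

$$\rho_{ij}=\mathbb E(\pi_{\omega_j}\mid j\notin\mathcal B_i),\qquad W_i(z)=\prod_{j\notin\mathcal B_i}\frac{\rho_{ij}(z_j)}{\phi_{i\mu}(z_j)},$$

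where $\phi_{i\mu}$ is $\phi_0$ for $i=0$ and $\phi_\mu$ for $i=1$. We need four properties.

- **(P1)** $(1-\varepsilon)\mu^*\le\mu\le C\sqrt{\log n}$.
- **(P2)** Each density that is used is a convolution with $\mathcal N(0,\varsigma^2)$, for a fixed $\varsigma>0$. It gives mass at most $1/n$ to $\{|z|>C\sqrt{\log n}\}$.
- **(P3)** If $z_j\sim\pi_{\omega_j}$ independently, then $\mathbb P(\log W_i>L_i+\frac\eta2\log p)\to0$ for $i=0,1$. If $L_1=0$, then $W_1\equiv1$.
- **(P4)** The event $E=\{\omega_0=*,\ |\mathcal B_0|\le b_0,\ |\mathcal B_1|\le b_1\}$ has probability at least $c_\gamma$.

*Case $M=o(\log p)$.* Use (7) with deterministic labels. Give the label $*$ to $k$ machines, including the master. Give the label 0 to $b_1$ machines and the label 1 to $b_0$ machines. For small $\eta$, (P1) follows from Lemma 2. Properties (P2) and (P4) are immediate, and (P3) holds because $\log W_i\sim\mathcal N(L_i,2L_i)$.

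*Case $M\ge c\log p$.* By (8), for small $\eta$ there are a fixed $r<1$ and an $(L_0,L_1)$-confusable shift $\mu'$ with $r\mu'\ge(1-\varepsilon)\mu^*$. Lemma 2 gives $\mu'\le C$. Take densities as in (6). We first control their tails.

Let

$$J=\{z\in[0,1]:\rho_0(z)+\rho_1(z)\le4\},\qquad K_0=6\big/\min_{[0,1]}\min(\phi_0,\phi_{\mu'}).$$

The set $J$ has length at least $1/2$. From each of $k\pi_*$, $b_1\pi_0$ and $b_0\pi_1$, remove the part above $K_0M(\phi_0+\phi_{\mu'})$, and spread the removed mass uniformly over $J$.

Wherever mass is removed from $\rho_i$, its ratio to $\phi_{i\mu'}$ remains at least $K_0$. On $J$, the new $\rho_i$ is at most 6, so this ratio is at most $K_0$. By convexity of $x\log x$, neither relative entropy increases.

Now apply $O_r$ to the three densities, and set $\mu=r\mu'$. Conditions (4) and (6) continue to hold, with

$$\rho_i\le C(\phi_0+\phi_\mu),\qquad\pi_\omega\le K_0M(\phi_0+\phi_\mu)$$

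for each label $\omega$ of nonzero weight. This gives (P1) and (P2). Draw the labels $*,0,1$ independently with probabilities $k/M$, $b_1/M$ and $b_0/M$. Then $\rho_{ij}=\rho_i$.

For (P3), note that $\log W_i$ is a sum of $M$ i.i.d. terms, with total mean $k_iD(\rho_i\|\phi_{i\mu})\le L_i$. The function $g=\log(\rho_i/\phi_{i\mu})$ satisfies $g(z)\le C(1+|z|)$. On $|z|\le C\sqrt{\log n}$, use the elementary inequality

$$x\log^2x\le C(1+\log_+x)(x\log x-x+1),\qquad x\ge0.$$

Outside that interval, use $\rho_ig^2\le C(1+z^2)(\phi_0+\phi_\mu)$. Together these give

$$\operatorname{Var}(\log W_i)\le k_i\int\rho_ig^2\le C\sqrt{\log n}\,L_i+1=o(\log^2p).$$

Chebyshev's inequality proves the first part of (P3). If $L_1=0$, then $\rho_1=\phi_\mu$, which proves the second part.

For (P4), the binomial variable $|\mathcal B_1|$ has mean and median $b_1$. By Chebyshev's inequality, it lies in $[b_1-2\sqrt{b_1},\,b_1]$ with probability at least $1/4$. Given any such value, $|\mathcal B_0|$ is binomial with success probability at most $1-\gamma$. Its mean lies in $[b_0,\,b_0+2\sqrt{b_0}/\gamma]$, and its variance is at least $\gamma b_0$.

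The conditional probability that $|\mathcal B_0|\le b_0$ is therefore bounded below in terms of $\gamma$. For large $b_0$ this follows from the Berry–Esseen theorem, and for bounded $b_0$ from the probability of no successes. Given admissible counts, $\omega_0=*$ has probability at least $\gamma$ by exchangeability. This proves (P4).

**Step 2: from scores to regression data.** Put $a=\mu/\sqrt{nI}$. Consider pairs $(x,R)\in\mathbb R^n\times\mathbb R^n$ with $x$ standard normal. Under $P_i$, let $R-iax$ be a noise vector independent of $x$. Define

$$\zeta_i=i\mu+x^{\mathrm T}\mathrm u(\psi_f(R-iax)),\qquad i=0,1.$$

Under $P_i$, the variable $\zeta_i$ has density $\phi_{i\mu}$. For a density $\pi$ satisfying (P2), we may therefore define probability measures

$$dQ_i^\pi=\frac{\pi(\zeta_i)}{\phi_{i\mu}(\zeta_i)}\,dP_i.$$

We claim that their squared Hellinger distance satisfies

$$H^2(Q_0^\pi,Q_1^\pi)=O(d_n^2). \tag{13}$$

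Under $Q_i^\pi$, the variable $\zeta_i$ has density $\pi$. With probability $1-O(1/n)$, it satisfies $|\zeta_i|\le C\sqrt{\log n}$ and $\pi(\zeta_i)\ge n^{-2}$. On this event, $dQ_i^\pi/dP_i\le n^C$. Taking $K$ large, the event of Lemma 4 therefore also has $Q_i^\pi$-probability $1-O(1/n)$.

Apply (10) and (11), with $\theta=-a$ if $i=0$ and $\theta=a$ if $i=1$. In both cases,

$$|\zeta_1-\zeta_0|=O\Big(\frac{\log n}{\sqrt n}\Big),\qquad\log\frac{dP_1}{dP_0}=\log\frac{\phi_\mu(\zeta_1)}{\phi_0(\zeta_0)}+O(d_n).$$

Since $\pi$ is a Gaussian convolution, Jensen's inequality for the posterior of the mixing variable gives the familiar bound

$$\exp\{\varsigma^2((\log\pi)'(z))^2/2\}\le C/\pi(z).$$

Thus $\sqrt{\log(C/\pi)}$ is Lipschitz, and so $\log\{\pi(\zeta_1)/\pi(\zeta_0)\}=O(d_n)$. We conclude that $|\log(dQ_1^\pi/dQ_0^\pi)|\le Cd_n$ with probability $1-O(1/n)$ under each of the two measures. This proves (13).

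Define joint laws $\mathbb Q_0$ and $\mathbb Q_1$ as follows.

1. Draw a uniform $s$-subset $S_1$ of the coordinates and a uniform $l\in S_1$. Put $S_0=S_1\setminus\{l\}$. Independently, draw the labels.
2. Independently on each machine $j$, draw $(x,R)\sim Q_i^{\pi_{\omega_j}}$. Set $\mathbf X_{jl}=x$, and fill the other columns with independent standard normals.
3. Set $\mathbf Y_j=R+a\sum_{l'\in S_0}\mathbf X_{jl'}$.

Squared Hellinger distance is subadditive over products, and $Md_n^2\to0$. Hence $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$.

**Step 3: the attacks.** In world $i$, let $\beta^*$ equal $a$ on $S_i$ and zero elsewhere. Condition $\mathbb Q_i$ on $(S_i,\mathcal B_i)$. The coordinate $l$ is then uniform on a set $\Lambda_i$, where $\Lambda_0=S_0^c$ and $\Lambda_1=S_1$.

Relative to their true law in model (1), the data outside $\mathcal B_i$ have density

$$\overline W_i=\frac1{|\Lambda_i|}\sum_{l\in\Lambda_i}W_i\Big(\big(i\mu+\mathbf X_{jl}^{\mathrm T}\mathrm u(\psi_f(\boldsymbol\epsilon_j))\big)_{j\notin\mathcal B_i}\Big),$$

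where $\boldsymbol\epsilon_j=\mathbf Y_j-\mathbf X_j\beta^*$. Under the true law, the columns are independent of the noise. The arguments of $W_i$ are therefore i.i.d. with density $\phi_{i\mu}$ over both $j$ and $l$. So the summands are i.i.d. with mean one.

If $i=1$ and $L_1=0$, then $\overline W_1=1$. Otherwise, truncate each summand at $t_i=e^{L_i}p^{\eta/2}$, and note that $t_i/|\Lambda_i|\le2p^{-\eta/2}$. A truncated summand has variance at most $t_i$. The mean of the discarded part, averaged over $\mathcal B_i$, is the probability in (P3). Thus

$$\mathbb E|\overline W_i-1|\le\sqrt{t_i/|\Lambda_i|}+o(1)\to0.$$

The attack in world $i$ is the following. The Byzantine machines observe $S_i$, $\mathcal B_i$ and the honest data. They draw fake data from the corresponding conditional law under $\mathbb Q_i$, and then follow the protocol. Draw $l$ and the labels from the same conditional law. The resulting joint law is within $o(1)$ of $\mathbb Q_i$ in total variation.

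On $E$, both Byzantine sets respect their budgets and exclude the master. Selecting $l$ is an error in world 0, and omitting it is an error in world 1. Therefore

$$\mathrm{FP}(b_0)+\mathrm{FN}(a,b_1)\ge\mathbb Q_0(E,\,l\in\widehat S)+\mathbb Q_1(E,\,l\notin\widehat S)-o(1)\ge\mathbb P(E)-o(1).$$

Since $\mathrm{FN}$ is nonincreasing in $a$, the theorem follows from (P1) and (P4). ∎

### D Proofs of the corollaries

**Proof of Corollary 1** Apply Lemma 2 with $h(b_0),h(b_1)\le M=o(\log p)$. ∎

**Proof of Corollary 2** For $(\rho_0,\rho_1)=(\phi_0,\phi_\mu)$, the third condition in (4) reads

$$2(1-\alpha)\Phi(-\mu/2)\ge1-2\alpha.$$

This gives the first lower bound, and Lemma 2 gives the second. If $M/\log p\to\infty$, Pinsker's inequality shows that every feasible $\rho_i$ is within $o(1)$ of $\phi_{i\mu}$ in $L^1$. Every confusable shift then satisfies the displayed inequality up to $o(1)$, which gives the limit. ∎

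**Proof of Corollary 3** We adapt the tail comparison of Luo and Gao (2026). Put

$$w=\frac{b_1+\log p}{M},\qquad t=\sqrt{2\log(1/w)},\qquad A=\log\frac1{1-\bar\alpha}.$$

For fixed $x>0$, let $G=(-\infty,-xt]$. If $\mu=O(1/t)$, then both $\int_G\phi_0$ and $\int_G\phi_\mu$ equal $w^{x^2+o(1)}$.

Suppose that $\mu=(1+\varepsilon)A/t$ is confusable, and choose $x<1$ with $x(1+\varepsilon)>1$. Relative entropy dominates squared Hellinger distance, so

$$\Big\{\Big(\int_G\rho_i\Big)^{1/2}-\Big(\int_G\phi_{i\mu}\Big)^{1/2}\Big\}^2=O(w).$$

Hence $\int_G\rho_i\sim\int_G\phi_{i\mu}$. The overlap condition gives $k_0\int_G\rho_0\le k_1\int_G\rho_1+b_1$. Since $\phi_\mu/\phi_0\le e^{-\mu xt}$ on $G$, we obtain

$$e^{-A}\le e^{-x(1+\varepsilon)A}+o(1).$$

This is false for large $n$. By Lemma 3(a), $\mu^*\le(1+\varepsilon)A/t$ eventually.

Conversely, let $\mu=(1-\varepsilon)A/t$ and $x=1+\varepsilon$. Outside $G$ we have $\phi_\mu/\phi_0\ge e^{-(1-\varepsilon^2)A-o(1)}$, and so $k_1\phi_\mu\ge(1+c)k_0\phi_0$. Also $q=\int_G\phi_0=o(w)$. Take $\rho_1=\phi_\mu$, and choose $\rho_0$ as follows.

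- If $b_1\ge\log p$, take $\rho_0=\phi_0$. Then $\int(k_0\rho_0-k_1\rho_1)_+\le Mq\le b_1$.
- If $b_1<\log p$, take $\rho_0$ to be $\phi_0$ conditioned on $G^c$. Then $k_0\rho_0\le k_1\rho_1$, and $k_0D(\rho_0\|\phi_0)\le2Mq\le\log p$.

In both cases $\mu$ is confusable for large $n$. ∎
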